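# A Short Exchange Proof of Submodularity for Task Offloading with Cheap Same-Side Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost-driven offloading places each task of an application on the edge or in the cloud so as to minimize computation plus communication cost. Guo, Lin, Xu and Li state that, under a communication assumption, the cost increment function is submodular and the problem is polynomially solvable, even with latency constraints. We prove submodularity by swapping one task between two placements, with no lemma, no expansion of the objective and no cited result. We assume that on each link the two same-side costs sum to at most the two cross-side costs. This is weaker than the two-sided assumption that their proof uses, and it also lets one minimum cut replace general submodular minimization. Their formal definition of the assumption bounds only the intra-cloud cost. We show that under this literal reading submodularity can fail and the problem is NP-hard.

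## I. Introduction

Applications that must react quickly often run partly on nearby edge servers and partly in a distant cloud. Moving a task changes both the price of running it and the price of the data it exchanges with other tasks, so the placement decisions cannot be made separately. The offloading problem asks for the cheapest joint placement, where some real-time tasks may be required to stay on the edge.

The main theorem of Guo *et al.* [1, Theorem 7] says that the extra cost of sending a set of tasks to the cloud is submodular when same-side communication is cheap. Their proof expands the cost of four placements and subtracts the resulting sums. They then obtain a strongly polynomial algorithm from general submodular minimization [2]. This paper shortens both steps.

### A. Related Work

Stone [3] solved two-processor task assignment by a minimum cut when cross-side costs are symmetric and same-side communication is free. Du *et al.* [4] introduced the model with four costs per link. They proved it NP-hard and reduced its homogeneous case to a minimum cut. According to [1], Ji *et al.* [5] also obtained a cut formulation under certain boundary conditions. We have not compared those conditions with ours.

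The closest earlier results come from pseudo-Boolean optimization. A quadratic function of binary variables is submodular exactly when its quadratic coefficients are nonpositive, and it can then be minimized by a cut. See Hammer [6], Picard and Ratliff [7], and the survey [8]. Our hypothesis is the *regularity* condition of Kolmogorov and Zabih [9], who also showed that nonregular terms lead to NP-hardness. Once its hypothesis is corrected, the theorem of [1] follows from this theory, and that is the simplest earlier proof we know.

Our tools also have precedents. The swap is a form of the familiar uncrossing argument for cut functions [10]. Moving costs from links to tasks is known as reparameterization [11].

### B. Our Contributions

- We show that the theorem of [1] is false if its assumption is read as in [1, Definition 1], and that offloading is then NP-hard (Theorem 2).
- We prove the theorem by one swap, provided that on each link the same-side costs sum to at most the cross-side costs (Theorem 4). This covers the assumption used in the proof in [1], with asymmetric costs and any set of real-time tasks.
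- Under the same condition, we solve the problem by one minimum cut on $n+2$ nodes, where $n$ is the number of tasks (Corollary 6).

The classical route first rewrites each link cost as a constant, two one-variable terms and a product term. It then applies the criterion for quadratic functions, and builds a network whose terminal arcs depend on the signs of the coefficients. Our submodularity proof needs neither the rewriting nor the criterion. Under the assumption used in [1], our network needs no sign cases and no additive constant. The gain over the classical route is the removal of these steps. We do not claim a new technique or a new tractable class.

## II. Preliminaries

We use the model of [1]. An instance is $G=(V,T,E,w,l)$, where:

- $V=\{v_1,\dots,v_n\}$ is the set of tasks, and the tasks of $T\subseteq V$ must run on the edge.
- $E$ is a set of $m$ *links*. A link is an ordered pair $(v_i,v_j)$ of distinct tasks, called its sender and its receiver.
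- Task $v_i$ costs $w_i^{edg}$ on the edge and $w_i^{cld}$ in the cloud, including any transfer overhead.
- Link $(v_i,v_j)$ has four costs $l_{ij}=(l^1_{ij},l^2_{ij},l^3_{ij},l^4_{ij})$, which apply as follows.

| | receiver on the edge | receiver in the cloud |
|---|---|---|
| sender on the edge | $l^1_{ij}$ | $l^2_{ij}$ |
| sender in the cloud | $l^3_{ij}$ | $l^4_{ij}$ |

Costs are nonnegative rationals. The infinite computation costs that [1] allows for static tasks are treated at the end of Section IV-C. We omit subscripts when the link is clear.

A placement is described by its *cloud set* $X\subseteq V$. If $l_{ij}(X)$ denotes the table entry that $X$ selects, the total cost is

$$
\Gamma(X)=\sum_{v_i\notin X}w_i^{edg}+\sum_{v_i\in X}w_i^{cld}+\sum_{(v_i,v_j)\in E}l_{ij}(X). \tag{1}
$$

The offloading problem is to minimize $\Gamma(X)$ over $X\subseteq V\setminus T$. The *cost increment function* is $F(X)=\Gamma(X)-\Gamma(\emptyset)$.

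**Definition 1.** An instance satisfies

- the *one-sided assumption* if $l^4\le\min\{l^2,l^3\}$ on every link;
- the *two-sided assumption* if $\max\{l^1,l^4\}\le\min\{l^2,l^3\}$ on every link;
- the *sum condition* if $l^1+l^4\le l^2+l^3$ on every link.

Guo *et al.* call both of the first two conditions the communication assumption. Their Definition 1 gives the one-sided form. Their Section IV-C gives the two-sided form, and their proof needs its bound on $l^1$: the second sum in their Equality (18), which they take to be nonnegative, has terms $l^2-l^1$.

The two-sided assumption implies the sum condition. The next section shows that the one-sided assumption is not enough.

## III. NP-Hardness under the One-Sided Assumption

**Theorem 2.** *Under the one-sided assumption, offloading is NP-hard and $F$ need not be submodular. This remains so if $T=\emptyset$ and $l^4\le l^1$ on every link.*

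*Proof.* As in [1], we reduce from MAX-CUT, which is NP-hard on unweighted graphs [12]. Given such a graph, make each vertex a task and each edge a link, oriented arbitrarily. Set

$$
T=\emptyset,\qquad w_i^{edg}=0,\qquad w_i^{cld}=\deg(v_i),\qquad l_{ij}=(2,0,0,0).
$$

Then $l^4=0$ is at most each of the other link costs. Spread the cost of each cloud task over its links, one unit per link. A link now pays $1$ if its ends are on different sides and $2$ otherwise. Hence $\Gamma(X)=2m-q(X)$, where $q(X)$ is the size of the cut defined by $X$. Minimizing $\Gamma$ therefore solves MAX-CUT.

For the graph with two vertices and one edge,

$$
F(\{v_1\})-F(\emptyset)=-1<1=F(\{v_1,v_2\})-F(\{v_2\}),
$$

which violates submodularity (Definition 3 below). ∎

Zero computation costs and link costs $(2,1,1,2)$ give the same $\Gamma$. The argument thus also recovers the NP-hardness of the symmetric case $l^1=l^4$, $l^2=l^3$ without a communication assumption [1, Theorem 2].

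## IV. Latency-Constrained Offloading under the Sum Condition

We first restate submodularity as a comparison of two pairs of placements and prove it. We then give the algorithm and two examples.

### A. The Cost Increment

**Definition 3** [10]**.** A real function $F$ on the subsets of a finite set $\Omega$ is *submodular* if

$$
F(A\cup\{v\})-F(A)\ge F(B\cup\{v\})-F(B)
$$

whenever $A\subseteq B\subseteq\Omega$ and $v\in\Omega\setminus B$.

For the cost increment function, $\Omega=V\setminus T$ and the inequality reads

$$
\Gamma(A\cup\{v\})+\Gamma(B)\ \ge\ \Gamma(A)+\Gamma(B\cup\{v\}). \tag{2}
$$

### B. Submodularity by One Swap

**Theorem 4.** *Under the sum condition, and in particular under the two-sided assumption, $F$ is submodular on the subsets of $V\setminus T$.*

*Proof.* Take two copies of $G$ with cloud sets $A\cup\{v\}$ and $B$, and swap the location of $v$ between them. The cloud sets become $A$ and $B\cup\{v\}$, so (2) says that the swap does not raise the combined cost.

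Costs that do not involve $v$ are unchanged. The computation costs of $v$ merely trade copies, and so do the costs of any link between $v$ and a task placed alike in both copies.

Every remaining link joins $v$ to a task of $B\setminus A$. Before the swap it crosses between the sides in both copies, in opposite directions, and costs $l^2+l^3$ in total. After the swap it lies on the edge in the first copy and in the cloud in the second, and costs $l^1+l^4\le l^2+l^3$. ∎

The proof also gives the exact criterion. For any instance, the left side of (2) minus the right side is the sum of $l^2+l^3-l^1-l^4$ over the links between $v$ and $B\setminus A$. Hence $F$ is submodular if and only if, for every two tasks $u,v\notin T$, this sum over the links between $u$ and $v$ is nonnegative. For necessity, take $A=\emptyset$ and $B=\{u\}$.

### C. Optimal Offloading by One Cut

We charge the same-side cost of each link to its sender. What remains is a surcharge, paid only when the receiver is on the other side. Build a network on $V\cup\{s,t\}$, with $s$ for the cloud and $t$ for the edge:

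- Tasks. For each $v_i$, add
  - an arc $(s,v_i)$ of capacity $w_i^{edg}+\sum_{j:(v_i,v_j)\in E}l^1_{ij}$;
  - an arc $(v_i,t)$ of capacity $w_i^{cld}+\sum_{j:(v_i,v_j)\in E}l^4_{ij}$, or $+\infty$ if $v_i\in T$.
- Links. For each $(v_i,v_j)\in E$, add
  - an arc $(v_j,v_i)$ of capacity $l^2_{ij}-l^1_{ij}$;
  - an arc $(v_i,v_j)$ of capacity $l^3_{ij}-l^4_{ij}$.

**Lemma 5.** *For every $X\subseteq V\setminus T$, the arcs leaving $\{s\}\cup X$ have total capacity $\Gamma(X)$.*

*Proof.* The cut contains $(s,v_i)$ exactly when $v_i\notin X$, and $(v_i,t)$ exactly when $v_i\in X$. This accounts for the computation costs. A link whose sender is on the edge contributes $l^1$, plus $l^2-l^1$ if its receiver is in the cloud. A link whose sender is in the cloud contributes $l^4$, plus $l^3-l^4$ if its receiver is on the edge. These are the link costs in (1). ∎

We use one standard fact: in a network with $N$ nodes and nonnegative capacities, a minimum $s$–$t$ cut can be found in strongly polynomial time, with $O(N^3)$ operations [13]. Before applying it, we merge parallel arcs and replace $+\infty$ by a number larger than the sum of all finite capacities.

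**Corollary 6.** *Under the sum condition, offloading with any set $T$ is solved optimally by one minimum cut on $n+2$ nodes. This takes $O(n^3)$ operations and is strongly polynomial.*

*Proof.* Suppose first that $l^1\le l^2$ and $l^4\le l^3$ on every link, as holds under the two-sided assumption. Then all capacities are nonnegative. The finite cuts are those with $X\cap T=\emptyset$, so by Lemma 5 a minimum cut gives an optimal placement.

If only the sum condition holds, adjust each link $(v_i,v_j)$ beforehand:

- If $l^1>l^2$, add $l^1-l^2$ to each of $l^2$, $l^4$ and $w_j^{edg}$.
- If $l^4>l^3$, add $l^4-l^3$ to each of $l^1$, $l^3$ and $w_j^{cld}$.

By the sum condition, at most one case applies, and afterwards $l^1\le l^2$ and $l^4\le l^3$. Every placement pays exactly one of the three increased costs, so the optimal placements are unchanged. ∎

Taking $T=\emptyset$ gives [1, Corollary 8] under the corrected hypothesis.

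A static task has infinite computation cost on one side. If some $w_i^{edg}$ is infinite, then so is $\Gamma(\emptyset)$, and $F$ is undefined. Inequality (2) nevertheless holds with static tasks, because its proof never subtracts. Corollary 6 also holds, with an infinite arc excluding the forbidden side of each static task.

### D. Examples

*1) Asymmetric costs.* Guo *et al.* observe that the cut construction of [4] does not apply when $l^2\ne l^3$. The network above does. Take $T=\emptyset$, two tasks with (edge, cloud) costs $w_1=(1,6)$ and $w_2=(7,1)$, and one link with $l_{12}=(1,3,5,1)$. The capacities are:

| $(s,v_1)$ | $(v_1,t)$ | $(s,v_2)$ | $(v_2,t)$ | $(v_2,v_1)$ | $(v_1,v_2)$ |
|---|---|---|---|---|---|
| 2 | 7 | 7 | 1 | 2 | 4 |

For $X=\emptyset,\{v_1\},\{v_2\},V$, both the cut capacity and $\Gamma(X)$ equal $9,18,5,8$ respectively. The optimum sends only $v_2$ to the cloud.

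*2) Beyond the two-sided assumption.* The experiments in [1] report optimal solutions for the cost ratio $8:6:7:5$. This ratio violates the two-sided assumption. Since $8+5=6+7$, it satisfies the sum condition, so Theorem 4 and Corollary 6 cover it.

## V. Conclusion

When $l^1+l^4\le l^2+l^3$ on every link, one swap shows that the cost increment function is submodular, and one minimum cut finds an optimal placement, with or without latency constraints. This proves the main theorem of Guo *et al.* under a weaker hypothesis than their argument uses. A bound on the intra-cloud cost alone does not give submodularity, and it leaves the problem NP-hard.
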